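\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LT}[1]{\|#1\|_{\mathcal{L}_2}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf The Price of Simple Controllers in\\ CVaR-Constrained Linear-Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive variance constraint on the Linear Quadratic Regulator (LQR) is enforced optimally by retuning the weights and the target of an ordinary LQR. We determine how much of this simplicity survives when the constraint is placed on the tail of the state. For fully observed linear systems with i.i.d.\ noise and a finite horizon, we constrain the Conditional Value-at-Risk (CVaR) of a squared seminorm of the state at every stage. The \emph{price} of a class of controllers is the factor by which the safe radius must grow for that class to match the expected cost of every feasible causal policy. At a fixed CVaR level, we find the worst-case price over all systems, horizons and seminorms in state dimension $n$:
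i) for Gaussian noise, LQRs with retuned time-varying weights and targets have price $\Theta(\log n)$;
ii) for noise with independent components of kurtosis at most a fixed $\kappa\ge2$, their price is $n^{1/4}$ up to logarithmic factors, and general affine policies do not improve the exponent;
iii) over all noise laws of finite variance, policies that add up separate nonlinear responses to the individual shocks have price $\Theta(\log^2n)$;
iv) over the same laws, interactions among $\Theta(\log n)$ shocks are necessary and sufficient for a constant price.
For quadratic penalties, the upper bounds do not depend on the dimension.
\end{abstract}

\section{Introduction}
A controller for a safety-critical system has to limit the damage done by rare events, and it has to be simple enough to design. Tsiamis et al.~\cite{source} showed that the two goals are compatible if risk is measured by the one-step predictive variance of the state penalty. For any noise with four moments, their optimal controller is an LQR with an inflated state weight and a shifted target. They concluded that a well-tuned risk-neutral design can be risk-averse.

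Predictive variance is a surrogate, however. Safety specifications usually concern how often, and how far, the state leaves a given set. Tail measures such as CVaR express this directly, but they destroy the quadratic structure. It is then common to restrict the search to a simple family of controllers, without knowing what the restriction costs.

A small example shows that the cost can be large. A structure receives $q$ independent symmetric loads $\xi_i$, and an actuator removes an amount $u_i$ from each. The loads equal $\pm1$, except for gusts $\pm q^{1/4}$ that occur with probability $1/q$, so their kurtosis is at most $2$. We wish to limit both the residual load and the fuel, as measured by
\[
\max\Big\{\max_i|\xi_i-u_i|,\;q^{-1/4}\textstyle\sum_i|u_i|\Big\}.
\]
Removing only the gusts keeps the root mean square of this quantity below $\sqrt3$. An affine rule must either chase the small loads or let the gusts through, and it incurs at least $q^{1/4}/4$ (Section~\ref{sec:lower}). The good rule is nonlinear, but it still treats each shock separately.

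In this paper, we show that treating shocks separately is always nearly optimal, and we quantify how close a retuned LQR comes. We consider fully observed systems with i.i.d.\ noise and stage-wise CVaR constraints at tail probability $\alpha$, defined by a symmetric convex safe set. A simple controller must match the LQR cost of an arbitrary feasible causal policy, and its \emph{price} is the factor by which the safe set has to be enlarged. Let $d$ measure the distance of the safe set from an ellipsoid, as in~\eqref{eq:john} below. We may always take $d$ to be the state dimension, and $d=1$ for a quadratic penalty. Set $L\triangleq\lceil\log_2(2d)\rceil$. Our upper bounds depend on neither the system matrices nor the horizon.

\smallskip
\noindent\textbf{--Superposition under Arbitrary Noise.} For any noise of finite variance, policies of the form $u_t=l_t+\sum_{s\le t}\phi_{t,s}(w_s)$ have price $O(L^2+\log(1/\alpha))$ (Theorem~\ref{thm:sup}). Functions of $O(\eta^{-1}\log(2d/(\alpha\eta)))$ shocks at a time bring the price down to $1+\eta$ (Theorem~\ref{thm:order}). For quadratic penalties, the first guarantee is attained by a convex program that involves only one shock at a time (Proposition~\ref{prop:quad}).

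\noindent\textbf{--Reach of the Retuned LQR.} Inflating the state weight and shifting the target, stage by stage, has price $O(L+\sqrt{\log(1/\alpha)})$ under Gaussian noise. If the noise has independent components of bounded kurtosis, the price is at most $(d/\alpha)^{1/4}$, up to logarithmic factors (Theorem~\ref{thm:lqr}).

\noindent\textbf{--Rare Gusts.} For independent Bernoulli gusts of probability $1/\beta$, the noise in the motivating example of~\cite{source}, affine policies have price $O(L\min\{L,\sqrt\beta\}+\log(1/\alpha))$ (Theorem~\ref{thm:sup}).

\noindent\textbf{--Matching Lower Bounds.} For large $d$, $\alpha\ge d^{-1/12}$ and $\beta\le d^{1/4}$, the three logarithmic prices above are optimal up to constants, and the exponent $1/4$ is optimal for all affine policies. A constant price requires interactions among $\Omega(\log d)$ shocks (Theorem~\ref{thm:lower}).

\smallskip
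\textbf{\textit{Related Work:}}
The predictive variance approach has been extended to partial observations~\cite{tsiamis2} and to temporally coupled states~\cite{wei}. For CVaR and other coherent measures in linear-quadratic problems, available tools include upper bounds~\cite{chapman}, value function approximations~\cite{sopasakis} and synthesis within the affine class~\cite{hu}. Affine policies~\cite{skaf} and sums of nonlinear functions of single disturbances~\cite{chatterjee} are standard parameterizations in stochastic control. The loss due to affine policies can be bounded numerically on a given instance~\cite{kuhn}. In two-stage robust optimization, their worst-case loss is roughly the square root of the dimension~\cite{bertsimas}. We know of no earlier a priori bounds of the present kind for CVaR-constrained control.

Our tools come from Banach space theory. Pisier~\cite{pisier} proved that the projection onto linear functions of Gaussian or Rademacher variables has norm $O(\log n)$ for functions with values in an $n$-dimensional space, and Bourgain~\cite{bourgain} showed that this is sharp. The case $a=1$ of Lemma~\ref{lem:coef} is the usual polynomial proof of Pisier's bound; see~\cite{milman}. For general noise we apply the same method to H\'ajek's projection~\cite{hajek}, and Markov's inequality takes the place of Bernstein's, a contrast familiar from Boolean approximation~\cite{paturi}. Our logarithmic lower bounds are in the spirit of Bourgain's example, but they must defeat every simple policy and not only one projection. They use the random embedding of~\cite{jl}. The recovery of LQR weights from covariance constraints is classical~\cite{zhu}.

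\textit{\textbf{Notation:}}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $(v)_+=\max\{v,0\}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\section{CVaR-Constrained LQR Formulation}
We study the fully observed system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_{t+1},
\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^p$ and fixed $x_0$. We call $w_t$ the \emph{shock} at time $t$.

\begin{assumption}[\textbf{Finite Variance}]\label{as:noise}
The shocks are i.i.d., with mean $\bar w$ and $\E|w_t|^2<\infty$.
\end{assumption}

This assumption holds throughout. A \emph{policy} is a sequence $u=(u_0,\dots,u_{N-1})$ in which $u_t$ is a square-integrable function of $w_1,\dots,w_t$. For $Q\succeq0$ and $R\succ0$, its cost is
\[
J(u)\triangleq\E\Big\{x_N'Qx_N+\sum_{t=0}^{N-1}\big(x_t'Qx_t+u_t'Ru_t\big)\Big\}.
\]

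Safety is described by a seminorm $\|\cdot\|$ on $\R^n$, whose balls may be, for example, ellipsoids, boxes or corridors. We let $d\ge1$ be such that, for some $Q_c\succeq0$ and all $x$,
\begin{equation}\label{eq:john}
x'Q_cx\le\|x\|^2\le d\,x'Q_cx .
\end{equation}
By John's theorem~\cite{milman}, $d=n$ is always possible. For $\alpha\in(0,1]$ and a square-integrable random vector $Y$, define the \emph{risk radius} $r(Y)\ge0$ by
\begin{equation}\label{eq:cvar}
r(Y)^2\triangleq\mathrm{CVaR}_\alpha(\|Y\|^2)=\min_{v\ge0}\big\{v+\alpha^{-1}\E(\|Y\|^2-v)_+\big\}.
\end{equation}
Equivalently, $r(Y)^2$ is the maximum of $\E\{Z\|Y\|^2\}$ over $0\le Z\le1/\alpha$ with $\E Z=1$~\cite{shapiro}. Hence $r$ is a seminorm. Writing $\LT{Y}\triangleq(\E\|Y\|^2)^{1/2}$, we have
\begin{equation}\label{eq:chain}
(\E Y'Q_cY)^{1/2}\le\LT{Y}\le r(Y)\le\alpha^{-1/2}\LT{Y}\le(d/\alpha)^{1/2}(\E Y'Q_cY)^{1/2}.
\end{equation}
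By~\eqref{eq:cvar}, $r$ depends only on the law of $Y$ and is monotone in the convex order. In particular, conditional expectations do not increase it. The problem of interest is
\begin{equation}\label{eq:prob}
\min_u\;J(u)\qquad\mathrm{s.t.}\qquad J_R(u)\triangleq\max_{1\le t\le N}r(x_t)\le\epsilon,
\end{equation}
where $\epsilon>0$. The constraint implies $\Prob\{\|x_t\|>\epsilon\}\le\alpha$, and it also limits the size of the violations. Inputs and past states can be brought into the constraint by augmenting the state.

We compare arbitrary policies with four nested classes.
\begin{enumerate}
\item A \emph{retuned LQR} is the minimizer of $J(u)+\sum_{t=1}^N\E(x_t-\bar x_t)'\Lambda_t(x_t-\bar x_t)$ for some weights $\Lambda_t\succeq0$ and targets $\bar x_t$. It has the form $u_t=K_tx_t+l_t$, where $K_t$ comes from the Riccati recursion with state weights $Q+\Lambda_t$.
\item An \emph{affine policy} has the form $u_t=l_t+\sum_{s\le t}M_{t,s}w_s$.
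\item A \emph{superposition policy} has the form $u_t=l_t+\sum_{s\le t}\phi_{t,s}(w_s)$, with square-integrable terms.
\item A policy has \emph{order $k$} if each $u_t$ is a sum of square-integrable functions of at most $k$ shocks each.
\end{enumerate}
On a given instance, a class has \emph{price} at most $\Gamma$ if, for every $\epsilon>0$ and every $u$ feasible for~\eqref{eq:prob}, it contains a policy $\hat u$ with
\[
J(\hat u)\le J(u)\qquad\text{and}\qquad J_R(\hat u)\le\Gamma\epsilon .
\]
The results on the first two classes need more structure on the noise.

\begin{assumption}[\textbf{Independent Components}]\label{as:ind}
We have $w_t=\bar w+H\xi_t$, where $H$ has full column rank and the entries of $\xi_t$ are independent, with zero mean and unit variance.
\end{assumption}

We then write $\xi$ for the vector that stacks $\xi_1,\dots,\xi_N$. Every Gaussian noise has this form. We call the noise \emph{Bernoulli with parameter $\beta\ge2$} if Assumption~\ref{as:ind} holds and each entry equals $\sqrt{\beta-1}$ with probability $1/\beta$ and $-1/\sqrt{\beta-1}$ otherwise.

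\section{Near-Optimal Risk-Aware Controllers}
The analysis has three steps. We first observe that deleting the interactions between shocks turns any policy into a simple one of no greater cost (Lemma~\ref{lem:proj}). We then bound the effect of this operation on the risk (Lemma~\ref{lem:coef}, Theorems~\ref{thm:sup} and~\ref{thm:order}). Finally, Lagrangian duality converts an affine policy into a retuned LQR (Lemma~\ref{lem:retune} and Theorem~\ref{thm:lqr}).

\subsection{Projection of Policies}
Let $\E_s$ denote integration over $w_s$ alone. The Hoeffding projections
\[
P_j\triangleq\sum_{S\subseteq\{1,\dots,N\},\,|S|=j}\;\prod_{s\in S}(I-\E_s)\prod_{s\notin S}\E_s,\qquad j=0,\dots,N,
\]
are mutually orthogonal and sum to the identity. They act on vectors entry by entry. We have $P_0Y=\E Y$ and $P_1Y=\sum_s\{\E(Y|w_s)-\E Y\}$. We also need the operator
\begin{equation}\label{eq:T}
T_\rho\triangleq\prod_{s=1}^N\big(\rho I+(1-\rho)\E_s\big)=\sum_{j=0}^N\rho^jP_j .
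\end{equation}
For $0\le\rho\le1$, it is an average of conditional expectations, so it increases neither $r$ nor $\LT{\cdot}$. Under Assumption~\ref{as:ind}, the same operators can be built from the scalar entries of $\xi$ in place of the shocks.

\begin{lemma}[\textbf{Projected Policies}]\label{lem:proj}
Let $P=\sum_jc_jP_j$, with $c_0=c_1=1$ and $|c_j|\le1$. If $u$ is a policy with states $x_t$, then $Pu$ is a policy with states $Px_t$, and $J(Pu)\le J(u)$. Under Assumption~\ref{as:ind}, the same holds for the operators built from scalar entries, and for $PY=\E Y+\E(Y\xi')\xi$.
\end{lemma}
\begin{proof}
In each case $P$ is linear, fixes constants and shocks, and maps functions of $w_1,\dots,w_t$ to functions of the same variables. Applying $P$ to~\eqref{eq:sys} proves the first claim. The second holds because $P$ is a contraction of scalar $\mathcal L_2$, and $J$ is a sum of second moments of linear functions of the states and inputs.
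\end{proof}

This argument does not apply to the risk, which is not quadratic. We use instead that $P_1Y$ is the derivative of $T_\rho Y$ at $\rho=0$.

\begin{lemma}[\textbf{First-Order Coefficient}]\label{lem:coef}
Let $a\in[0,1]$, and let $F_0,F_1,\dots$ be random vectors with $\LT{F_j}\le\sqrt d$. Suppose that $\LT{\sum_j\rho^jF_j}\le1$ for $-a/2\le\rho\le1/2$. Then
\[
\LT{F_1}\le\min\{8L^2,\;4L/\sqrt a\}.
\]
\end{lemma}
\begin{proof}
On the given interval, the terms with $j>L$ contribute at most $2^{-L}\sqrt d\le1$. Apply a norming functional of $F_1$ to the remaining terms. This gives a real polynomial $f$ of degree at most $L$, bounded by $2$ on $[-a/2,1/2]$, with slope $\LT{F_1}$ at zero.

For a polynomial of degree at most $L$ bounded by $b$ on $[y_0,y_1]$, the slope at $y$ is at most $2L^2b/(y_1-y_0)$ by Markov's inequality, and at most $Lb/\sqrt{(y-y_0)(y_1-y)}$ by Bernstein's inequality~\cite[Ch.~5]{borwein}. Apply both to $f$ at $y=0$.
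\end{proof}

To pass from second moments to CVaR, we use two concentration inequalities. Let $S$ be a centered random vector, and let $\sigma^2$ be the supremum of $\E\lambda(S)^2$ over linear functionals with $|\lambda(\cdot)|\le\|\cdot\|$. If $S$ is a sum of independent centered terms of seminorm at most $b$, Talagrand's inequality~\cite{massart} states that
\[
\Prob\{\|S\|>C(\E\|S\|+\sigma\sqrt\tau+b\tau)\}\le e^{-\tau},\qquad\tau>0 .
\]
If $S$ is Gaussian, the same holds with $b=0$~\cite[Ch.~5]{blm}. A standard exponential variable has $\mathrm{CVaR}_\alpha$ equal to $\log(e/\alpha)$, and its square has $\mathrm{CVaR}_\alpha$ at most $2\log^2(e/\alpha)$. By stochastic domination, in both cases,
\begin{equation}\label{eq:conc}
r(S)\le C\big(\E\|S\|+\sigma\sqrt{\log(e/\alpha)}+b\log(e/\alpha)\big).
\end{equation}

\subsection{Superposition Policies}
We can now state the main result for general noise.

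\begin{theorem}[\textbf{Price of Superposition}]\label{thm:sup}
Suppose that Assumption~\ref{as:noise} holds. Given a policy $u$ with states $x_t$, let $\hat x_t$ be the states of the superposition policy
\begin{equation}\label{eq:hajek}
\hat u_t\triangleq\E u_t+\sum_{s=1}^t\{\E(u_t|w_s)-\E u_t\}.
\end{equation}
Then $J(\hat u)\le J(u)$ and, for every $t$,
\[
r(\hat x_t)\le C\big(L^2+\log(1/\alpha)\big)\,r(x_t).
\]
If the noise is Bernoulli with parameter $\beta$, there is an affine policy with the same two properties, with $L\min\{L,\sqrt\beta\}$ in place of $L^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:proj}, $J(\hat u)\le J(u)$ and $\hat x_t=\E x_t+P_1x_t$. Since $\|\E x_t\|\le r(x_t)$, it remains to bound $r(P_1x_t)$.

For any $Y$, orthogonality and~\eqref{eq:john} give $\LT{P_jY}\le\sqrt d\,\LT{Y}$. Hence~\eqref{eq:T} and Lemma~\ref{lem:coef} with $a=0$ yield
\begin{equation}\label{eq:K}
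\LT{P_1Y}\le K\LT{Y},\qquad K=8L^2.
\end{equation}
Write $r_0=r(x_t)$, and let $v$ attain the minimum in~\eqref{eq:cvar} for $x_t$. Let $Y_1$ be the radial truncation of $x_t$ at radius $\sqrt v$, and let $Y_2=x_t-Y_1$. Since $\|Y_2\|^2=(\|x_t\|-\sqrt v)_+^2\le(\|x_t\|^2-v)_+$, we have
\begin{equation}\label{eq:split}
\|Y_1\|\le r_0,\qquad\E\|Y_2\|^2\le\alpha r_0^2 .
\end{equation}
By~\eqref{eq:chain} and~\eqref{eq:K}, $r(P_1Y_2)\le Kr_0$. The vector $S=P_1Y_1$ is a sum of independent centered terms of seminorm at most $2r_0$. It satisfies $\E\|S\|\le Kr_0$ by~\eqref{eq:K}. It also satisfies $\sigma\le r_0$, because $\E(P_1\lambda(Y_1))^2\le\E\lambda(Y_1)^2$. Thus~\eqref{eq:conc} gives $r(S)\le C(K+\log(e/\alpha))r_0$, which proves the first claim.

For Bernoulli noise, build the operators from scalar entries. Every function of a two-valued variable is affine, so the projected policy is affine. Each factor of $T_\rho$ is now a $2\times2$ matrix with entries $\rho\mathbf 1\{i=j\}+(1-\rho)\pi_j$, where $\pi=(1/\beta,1-1/\beta)$. For $-1/(\beta-1)\le\rho\le1$, this matrix is stochastic and preserves $\pi$. By Jensen's inequality, $T_\rho$ does not increase $\LT{\cdot}$ on this larger interval. Lemma~\ref{lem:coef} with $a=1/(\beta-1)$ gives~\eqref{eq:K} with $K=8L\min\{L,\sqrt\beta\}$, and the rest of the argument is unchanged.
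\end{proof}

\begin{remark}[\textit{Several constraints}]
The policy~\eqref{eq:hajek} depends on neither the seminorm nor $\alpha$, and the bound holds stage by stage. The theorem therefore covers any number of simultaneous CVaR constraints, stage-wise or cumulative. If the noise has four moments, the predictive variance of~\cite{source} does not increase either. By~\cite[Prop.~1]{source}, it is the expectation of a convex quadratic function of the states, and the projection preserves means and does not increase second moments.
\end{remark}

The remaining loss can be made arbitrarily small by keeping some interactions.

\begin{theorem}[\textbf{Policies of Higher Order}]\label{thm:order}
Suppose that Assumption~\ref{as:noise} holds, and let $0<\eta\le1$. Policies of order $k$ have price at most $1+\eta$ whenever
\[
k\ge\frac5\eta\log\Big(\frac2\eta\sqrt{\frac d\alpha}\Big).
\]
\end{theorem}
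\begin{proof}
Let $\rho=1/(1+\eta/4)\le e^{-\eta/5}$, and apply Lemma~\ref{lem:proj} to
\[
P=P_0+\sum_{j=1}^k\rho^{j-1}P_j=\rho^{-1}T_\rho-(\rho^{-1}-1)P_0-\sum_{j>k}\rho^{j-1}P_j,
\]
where $P_j=0$ for $j>N$. The policy $Pu$ has order $k$. The last sum has norm at most $\rho^k$ on scalar $\mathcal L_2$, so~\eqref{eq:chain} gives
\[
r(Px_t)\le\big(2\rho^{-1}-1+\rho^k\sqrt{d/\alpha}\big)\,r(x_t)\le(1+\eta)\,r(x_t).\qedhere
\]
\end{proof}

Problem~\eqref{eq:prob} remains convex over policies of order $k$. For fixed $k$ and finitely-valued noise, it has polynomially many variables in $N$, while the full problem has exponentially many.

For a quadratic penalty, the design separates further. Take a superposition policy with centered terms $\phi_{t,s}$. Its state is $x_t=\bar x_t+\sum_{s\le t}\chi_{t,s}(w_s)$, where $\bar x_t=\E x_t$ and
\[
\chi_{s,s}(w)=w-\bar w,\qquad\chi_{t+1,s}(w)=A\chi_{t,s}(w)+B\phi_{t,s}(w).
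\]
Thus each shock starts its own noise-free trajectory. By independence, $J$ is the cost of the mean trajectory plus the expected costs of these trajectories. The risk constraint can be given the same additive form.

\begin{proposition}[\textbf{Single-Shock Design}]\label{prop:quad}
Suppose that Assumption~\ref{as:noise} holds and $\|x\|^2=x'Q_cx$. Let $h(x)\triangleq\|x\|^2+\alpha^{-1}(\|x\|-2\epsilon)_+^2$, and minimize $J$ over superposition policies subject to
\begin{equation}\label{eq:sur}
\|\bar x_t\|^2+\sum_{s=1}^t\E\,h(\chi_{t,s}(w_s))\le2\epsilon^2,\qquad t=1,\dots,N.
\end{equation}
The optimal value of this convex program is at most that of~\eqref{eq:prob}, and each of its feasible policies satisfies $J_R\le C\epsilon\log(e/\alpha)$.
\end{proposition}
\begin{proof}
Let $u$ be feasible for~\eqref{eq:prob}, and consider its projection~\eqref{eq:hajek}. By orthogonality, $\|\bar x_t\|^2+\sum_s\E\|\chi_{t,s}\|^2\le\epsilon^2$. By~\eqref{eq:split}, $(\|\chi_{t,s}\|-2\epsilon)_+\le\|\E(Y_2|w_s)-\E Y_2\|$, and the second moments of the right-hand sides sum to at most $\alpha\epsilon^2$. Hence the projection satisfies~\eqref{eq:sur}, at no greater cost.

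Conversely, assume~\eqref{eq:sur}. Split each $\chi_{t,s}$ into its radial truncation at $2\epsilon$ and a remainder, and center both parts. The sum of the centered remainders has second moment at most $2\alpha\epsilon^2$, so its risk radius is at most $\sqrt2\epsilon$. To the sum $S$ of the centered truncations, apply~\eqref{eq:conc} with $b=4\epsilon$ and $\E\|S\|,\sigma\le\sqrt2\epsilon$. Finally, $\|\bar x_t\|\le\sqrt2\epsilon$.
\end{proof}

The function $h$ inflates the state penalty, as in~\cite{source}, but its strong inflation applies only to the part of a response that exceeds $2\epsilon$.

\subsection{Recovery of Riccati Controllers}
We now turn to controllers that come from a single Riccati recursion.

\begin{lemma}[\textbf{Retuning}]\label{lem:retune}
Let $\tilde u$ be a policy whose states have means $\bar x_t$ and covariances $\Sigma_t$, and let $\delta>0$. There is a retuned LQR $\hat u$ with $J(\hat u)\le J(\tilde u)$ whose states satisfy
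\begin{equation}\label{eq:cov}
\E(\hat x_t-\bar x_t)(\hat x_t-\bar x_t)'\preceq\Sigma_t+\delta I,\qquad t=1,\dots,N .
\end{equation}
\end{lemma}
\begin{proof}
Minimize $J$ over all policies subject to~\eqref{eq:cov}. The objective is continuous and strongly convex on the Hilbert space of policies. The constraints are continuous and convex in the semidefinite order, and $\tilde u$ satisfies them strictly. Hence a minimizer $\hat u$ exists, and it minimizes the Lagrangian for some multipliers $\Lambda_t\succeq0$~\cite[Sec.~8.3]{luenberger}. Up to a constant, this Lagrangian is the objective that defines a retuned LQR.
\end{proof}

\begin{theorem}[\textbf{Price of the Retuned LQR}]\label{thm:lqr}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ind} hold. Retuned LQRs have price at most
\begin{enumerate}
\item $C\big(L+\sqrt{\log(1/\alpha)}\big)$, if the noise is Gaussian;
\item $C\sqrt\kappa\,(d/\alpha)^{1/4}\log^{3/2}(e\kappa d/\alpha)$, if every entry of $\xi$ has fourth moment at most $\kappa$.
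\end{enumerate}
\end{theorem}
\begin{proof}
Let $u$ be feasible for~\eqref{eq:prob}. Apply Lemma~\ref{lem:retune} to the affine projection of $u$ from Lemma~\ref{lem:proj}. The result is a retuned LQR $\hat u$ with $J(\hat u)\le J(u)$.

Fix $t$, and write $Y=x_t$ and $M=\E(Y\xi')$. The state $\hat x_t$ is affine in $\xi$, say $\hat x_t=\E Y+\hat m+\hat M\xi$, and~\eqref{eq:cov} reads $\hat m\hat m'+\hat M\hat M'\preceq MM'+\delta I$. Therefore $[\hat m\;\;\hat M]$ equals $[M\;\;\sqrt\delta I]$ times a matrix of spectral norm at most one. It follows that
\[
\hat x_t=\E Y+Mo+MO\xi+\sqrt\delta\,e_t,
\]
where $|o|\le1$, $O$ is a square contraction, and $\E|e_t|^2\le n$. We have $\|\E Y\|\le\epsilon$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weak}
\|Mo\|=\|\E\{Y\xi'o\}\|\le\LT{Y}\le\epsilon .
\end{equation}
Choose $\delta$ so small that $r(\sqrt\delta e_t)\le\epsilon$ for all $t$. It remains to bound $r(MO\xi)$ by the stated factor times $\LT{Y}$.

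To prove part 1), let $\Gamma_0=L+\sqrt{\log(1/\alpha)}$. We show that, for any standard Gaussian vector $g$ defined jointly with $Y$,
\begin{equation}\label{eq:gauss}
r\big(\E(Yg')\,Og\big)\le C\Gamma_0\LT{Y}.
\end{equation}
Replacing $Y$ by $\E(Y|g)$, we may assume that $Y=Y(g)$. Let $\tilde g$ be an independent copy of $g$. Since $Og+(I-OO')^{1/2}\tilde g$ is standard Gaussian, conditioning on $g$ reduces the claim to $O=I$. For $|\rho|\le1$, Mehler's formula gives
\[
\E\big\{Y(\rho g+\sqrt{1-\rho^2}\,\tilde g)\,\big|\,g\big\}=\sum_{j\ge0}\rho^jF_j,
\]
where the $F_j$ are the orthogonal Hermite components of $Y$, and $F_1=\E(Yg')g$. The left-hand side has $\LT{\cdot}$ at most $\LT{Y}$, and $\LT{F_j}\le\sqrt d\,\LT{Y}$. Lemma~\ref{lem:coef} with $a=1$ gives $\E\|F_1\|\le4L\LT{Y}$. By orthogonality, $F_1$ has $\sigma\le\LT{Y}$. Now~\eqref{eq:conc} with $b=0$ proves~\eqref{eq:gauss}.

To prove part 2), we split the noise by amplitude. Let $\xi^0$ be obtained from $\xi$ by keeping the entries of modulus at most $1$, setting the others to zero, and centering. For $j\ge1$, define $\xi^j$ in the same way from the moduli in $(2^{j-1},2^j]$. Then $\xi=\sum_j\xi^j$ in $\mathcal L_2$. The entries of $\xi^j$ are independent, centered, bounded by $2^{j+1}$, and of variance at most $4^{1-j}\kappa$. With $M_j=\E\{Y(\xi^j)'\}$, we have
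\[
MO\xi=\sum_{j,k\ge0}M_jO\xi^k .
\]
We bound each term in two ways. First, Bessel's inequality gives $\operatorname{tr}(M_j'Q_cM_j)\le4^{1-j}\kappa\,\E Y'Q_cY$. By~\eqref{eq:chain},
\begin{equation}\label{eq:b1}
r(M_jO\xi^k)\le4D\,2^{-j-k}\LT{Y},\qquad D\triangleq\kappa\sqrt{d/\alpha}.
\end{equation}
Second, a centered variable bounded by $1$ is dominated in the convex order by a fair sign, and hence by $\sqrt{\pi/2}$ times a standard Gaussian. Applying this one entry at a time gives $r(M_jO\xi^k)\le C2^k\,r(M_jOg)$.

We are free to choose the joint law of $g$ and $\xi$. Given $\xi$, draw independent signs whose means are the entries of $2^{-j-1}\xi^j$. Unconditionally, these signs are independent and fair. Multiplying them by the moduli of independent standard Gaussians produces a standard Gaussian vector $g$ with $\E(Yg')=\sqrt{2/\pi}\,2^{-j-1}M_j$. Thus~\eqref{eq:gauss} yields
\begin{equation}\label{eq:b2}
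r(M_jO\xi^k)\le C\Gamma_0\,2^{j+k}\LT{Y}.
\end{equation}
Group the terms by $m=j+k$, and let $m_*=\frac12\log_2(D/\Gamma_0)$. By~\eqref{eq:b1} and~\eqref{eq:b2},
\[
r(MO\xi)\le C\sqrt{\Gamma_0D}\,\LT{Y}\sum_{m\ge0}(m+1)2^{-|m-m_*|}\le C\sqrt{\Gamma_0D}\,\log(eD)\,\LT{Y}.
\]
Since $\Gamma_0\le C\log(ed/\alpha)$, part 2) follows.
\end{proof}

\begin{remark}[\textit{Selecting the weights}]
For Gaussian noise, the weights can be found without knowing an optimal nonlinear policy. First solve~\eqref{eq:prob} over affine policies, with $\epsilon$ enlarged by the factor in part~1). This is a finite-dimensional convex program. Then apply Lemma~\ref{lem:retune} to its solution. By~\eqref{eq:weak} and the inequality $r(MO\xi)\le r(M\xi)$, the second step loses only a constant factor.
\end{remark}

\section{Worst-Case Systems and Discussion}\label{sec:lower}
We now show that the preceding bounds have the correct order. Since the four classes are nested, a lower bound for one class applies to all the smaller ones.

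\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Let $d$ exceed a universal constant, and let $d^{-1/12}\le\alpha\le1$. For each statement below, there is an instance with state dimension at most $d$, driven by a scalar noise, for which it holds.
\begin{enumerate}
\item The noise is Gaussian, and superposition policies have price at least $c\log d$.
\item The noise is Bernoulli with any prescribed $\beta\in[2,d^{1/4}]$, and superposition policies have price at least $c\log d\,\min\{\log d,\sqrt\beta\}$.
\item The noise is Bernoulli with $\beta=d^{1/4}$, and for every $k\ge1$, policies of order $k$ have price at least $c(\log d)^2/k^2$.
\item The noise has kurtosis at most $2$, and affine policies have price at least $c(d/\alpha)^{1/4}$.
\end{enumerate}
These bounds remain true if the requirement $J(\hat u)\le J(u)$ is dropped.
\end{theorem}

The first three parts rest on a static construction, which is proved in the Appendix.

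\begin{proposition}[\textbf{A Hard Allocation Problem}]\label{prop:hard}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ scalars, either Bernoulli with parameter $\beta$ or standard Gaussian. In the Gaussian case, set $\beta=2$. For every integer $m\ge3$ and every $\alpha\in(0,1]$, there are integers $q,p$ with $q+p+1\le\beta\alpha^{-3}C^m$, a seminorm on $\R^q\times\R^p$, and a polynomial map $u^*:\R^q\to\R^p$ such that, for $\xi=(\xi_1,\dots,\xi_q)$,
\[
r\big((\xi,u^*(\xi))\big)\le5,\qquad\text{whereas}\qquad\LT{(\xi,u)}\ge c\,m\min\{m,\sqrt\beta\}
\]
for every $u=l+\sum_i\phi_i(\xi_i)$ with square-integrable terms.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Any such static problem with centered noise can be written in the form~\eqref{eq:sys}. Take the shift register
\[
x_t=(\xi_t,\xi_{t-1},\dots,\xi_{t-q},u_{t-1}),\qquad x_0=0,\qquad N=q+1,
\]
and let the seminorm ignore the first coordinate. Consider the policy in which $u_{t-1}$ is $u^*(\xi_{t-1},\dots,\xi_{t-q})$, with the arguments of nonpositive index integrated out. The last $q+p$ coordinates of $x_t$ are then distributed as a conditional expectation of $(\xi,u^*(\xi))$. Hence $J_R\le r((\xi,u^*(\xi)))$ for this policy. On the other hand, every policy faces the full static problem at time $N$.

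Parts 1) and 2) now follow from Proposition~\ref{prop:hard} and~\eqref{eq:chain}. Indeed, $\beta\alpha^{-3}\le\sqrt d$, so we may take $m$ proportional to $\log d$.

For part 3), use the instance of part 2), and let $x_N$ be generated by a policy of order $k$. Then $T_\rho x_N$ is a polynomial in $\rho$ of degree at most $k$, and $\LT{T_\rho x_N}\le\LT{x_N}$ on $[0,1]$. Markov's inequality gives $\LT{P_0x_N+P_1x_N}\le3k^2\LT{x_N}$. By Lemma~\ref{lem:proj}, $P_0x_N+P_1x_N$ is the final state of a superposition policy, so the left-hand side is at least $c\log^2d$.

For part 4), let $p=q=\lfloor(d-1)/2\rfloor$, so that $q\ge1/\alpha$, and set $\gamma=(q/\alpha)^{1/4}$. Let $\xi_i$ be symmetric, with modulus $\gamma$ (a gust) with probability $\alpha/q$ and modulus $1$ otherwise. Its variance is at least $1$ and its fourth moment is at most $2$. Take
\[
\|(\xi,u)\|=\max\Big\{\max_i|\xi_i-u_i|,\;\gamma^{-1}\textstyle\sum_i|u_i|\Big\}.
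\]
The rule $u_i^*=\xi_i\mathbf 1\{|\xi_i|>1\}$ has risk radius at most $\sqrt3$, because the number of gusts has second moment at most $2\alpha$.

Now let $u=l+M\xi$. By independence and symmetry, $\E|u_i|\ge|M_{ii}|$. If $|M_{ii}|\ge1/2$ for at least $q/2$ indices, the risk radius is therefore at least $q/(4\gamma)\ge\gamma/4$. Otherwise, $|1-M_{ii}|\ge1/2$ for at least $q/2$ indices. The event $\mathcal G$ that one of these carries a gust has probability between $\alpha/3$ and $\alpha$. Given all the moduli, such an index has $\E(\xi_i-u_i)^2\ge\gamma^2/4$, since the signs are independent and fair. The dual form of~\eqref{eq:cvar} then gives
\[
r((\xi,u))^2\ge\alpha^{-1}\E\{\|(\xi,u)\|^2\mathbf 1_{\mathcal G}\}\ge\gamma^2/12 .
\]
In both cases, $r((\xi,u))\ge\gamma/4$.
\end{proof}

The examples expose two different weaknesses of simple controllers. An affine policy responds to small and large shocks in the same way. With only four moments, this causes a polynomial loss, which superposition avoids. A superposition policy still ignores the interactions between shocks. This costs a factor of order $\log d$ for Gaussian noise, rising to $\log^2d$ as the shocks become rare.

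\begin{remark}[\textit{Symmetry of the safe set}]
Theorem~\ref{thm:lqr} fails for one-sided penalties. For a scalar Gaussian $\xi$, replace the seminorm by $\max\{0,u,u-\xi\}$. The rule $u=\min\{\xi,0\}$ has zero risk, while every affine rule has positive risk, and this risk stays bounded away from zero when $\E u^2$ is bounded.
\end{remark}

\section{Conclusion and Future Work}
For fully observed linear systems with i.i.d.\ noise and CVaR constraints defined by a seminorm, we determined how the worst-case price of simple controllers grows with the dimension at a fixed risk level. Retuning an LQR has a logarithmic price under Gaussian noise. For independent components with bounded fourth moments, the price is polynomial, with exponent $1/4$. Adding up nonlinear responses to single shocks restores a polylogarithmic price for every noise of finite variance.

Several questions remain. Our guarantees are approximate, and we have not optimized the constants. The lower bounds do not settle the dependence on $\alpha$ when $\alpha<d^{-1/12}$, and in particular for quadratic penalties. Theorem~\ref{thm:lqr} uses time-varying matrix weights, so it gives no guarantee for the one-parameter family of~\cite{source}. Finally, it would be useful to find the counterpart of superposition for output feedback with non-Gaussian noise, where the controller cannot observe the individual shocks.

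\section*{Appendix: Proof of Proposition~\ref{prop:hard}}
We build a bounded function of two vectors whose bilinear part is large. The noise will supply the bilinear part, and the input will supply the higher-order terms that cancel it.

Let $a=1/(\beta-1)$. Let $\mathcal Y\subset\R^q$ be the set of the $2^q$ vectors with entries in $\{-\sqrt a,1/\sqrt a\}$. Define $\psi=\xi$ in the Bernoulli case and $\psi=\operatorname{sign}(\xi)$ in the Gaussian case. In both cases, $\psi\in\mathcal Y$ is Bernoulli with parameter $\beta$, and $\E\xi_i\psi_i\ge\sqrt{2/\pi}$.

\textit{Step a).} Let $\theta_0\in(0,\pi/3]$ solve $1-\cos\theta_0=a/2$, so that $\theta_0\le\pi\sqrt a/3$. Let $\theta$ be the smallest odd multiple of $\pi/(2m)$ with $\theta\ge\theta_0$. Then $\theta\le\theta_0+\pi/m\le2\pi/3$. With $\mathsf T_m$ the Chebyshev polynomial of degree $m$, set
\[
f(z)\triangleq\mathsf T_m(\cos\theta-z/6)=\sum_{k=1}^mc_kz^k .
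\]
The constant term vanishes because $\cos m\theta=0$. For $z\in[-3a,3]$, the argument of $\mathsf T_m$ lies in $[-1,1]$, so $|f(z)|\le1$. The Chebyshev recurrence gives $\sum_k|c_k|\le4^m$. Moreover,
\begin{equation}\label{eq:c1}
|c_1|=\frac{m}{6\sin\theta}\ge\frac{m}{8\pi}\min\{m,a^{-1/2}\}.
\end{equation}
For $z\in\R^q$ and $y\in\mathcal Y$, put $\zeta_i=z_iy_i/q$ and
\[
F(z,y)\triangleq\sum_{k=1}^mc_k\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\zeta_{i_1}\cdots\zeta_{i_k}.
\]

\textit{Step b).} Let $b=(4e^2)^m$, $q=\lceil2\beta b^4e^{8m}/\alpha^2\rceil$ and $\nu(z)=|z|^2/q$. Call $z$ \emph{typical} if $\nu(z)\le2$ and $|\sum_iz_i|\le q\sqrt a$. Set $\omega(z)=1$ for typical $z$, and $\omega(z)=be^{m\nu(z)}$ otherwise. We claim that
\begin{equation}\label{eq:F}
|F(z,y)|\le2\,\omega(z)\,\omega(y)
\end{equation}
for all $z$ in the support of $\xi$ and all $y\in\mathcal Y$.

Since $\sum_i|\zeta_i|\le\sqrt{\nu(z)\nu(y)}$, we always have $|F(z,y)|\le4^me^{m\nu(z)+m\nu(y)}$. This proves~\eqref{eq:F} unless both vectors are typical. If both are typical, then $\sum_i|\zeta_i|\le2$ and $\sum_i\zeta_i^2\le2\beta/q$. We also have $\sum_i\zeta_i\ge-3a$. In the Gaussian case this is immediate, and in the Bernoulli case it follows by summing $(z_i+\sqrt a)(y_i+\sqrt a)\ge0$. Hence $|f(\sum_i\zeta_i)|\le1$. The difference between this value and $F(z,y)$ comes from tuples with a repeated index, and is at most
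\[
\sum_{k=2}^m|c_k|\binom k2\Big(\sum_i\zeta_i^2\Big)\Big(\sum_i|\zeta_i|\Big)^{k-2}\le\frac{8^mm^2\beta}{q}\le1 .
\]
This proves~\eqref{eq:F}.

Next, $\operatorname{Var}(\xi_i^2)\le\beta$ and $1/a\le\beta$. By Chebyshev's inequality, $\xi$ is atypical with probability at most $2\beta/q$. For both noise laws, $\E e^{\tau\xi_i^2}\le e^{2\tau}$ when $0\le\tau\le1/(2\beta)$, so $\E e^{4m\nu(\xi)}\le e^{8m}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:omega}
\E\{\omega(\xi)^2\,\mathbf 1\{\xi\text{ atypical}\}\}\le b^2e^{4m}\sqrt{2\beta/q}\le\alpha .
\end{equation}
The same bound holds for $\psi$. In particular, $\E\omega(\xi)^2\le2$ and $\E\omega(\psi)^2\le2$.

\textit{Step c).} Index coordinates by tuples $(i_1,\dots,i_k)$ of distinct indices with $2\le k\le m$, and define
\[
\Phi(z)\triangleq\big(c_kq^{-k/2}z_{i_1}\cdots z_{i_k}\big),\qquad\Psi(y)\triangleq\big(q^{-k/2}y_{i_1}\cdots y_{i_k}\big).
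\]
Then $F(z,y)=c_1z'y/q+\Phi(z)'\Psi(y)$. Also, $|\Phi(z)|\le4^me^{m\nu(z)}\le b\,\omega(z)$, and likewise $|\Psi(y)|\le b\,\omega(y)$.

These vectors have too many coordinates, so we compress them. Let $G$ be a matrix with $p$ rows and independent $\mathcal N(0,1/p)$ entries. For a unit vector $v_0$ and $2^q$ vectors $v$ of length at most one,
\begin{equation}\label{eq:jl}
\E\max_v|v_0'(G'G-I)v|^2\le Cq/p .
\end{equation}
To see this, write $v=\lambda v_0+v_\perp$ with $v_\perp$ orthogonal to $v_0$. The expression becomes $\lambda(|Gv_0|^2-1)+(Gv_0)'Gv_\perp$, where $|\lambda|\le1$ and $\E(|Gv_0|^2-1)^2=2/p$. Given $Gv_0$, the second term is a centered Gaussian of variance at most $|Gv_0|^2/p$. The largest of $2^q$ squares of such variables has conditional mean at most $Cq|Gv_0|^2/p$, which proves~\eqref{eq:jl}.

Let $\Delta(z)=\max_{y\in\mathcal Y}|\Phi(z)'(G'G-I)\Psi(y)|/\omega(y)$. By~\eqref{eq:jl}, the mean of $\Delta(\xi)^2$ over both $G$ and $\xi$ is at most $Cqb^4/p$. Choose $p=\lceil Cqb^4/\alpha\rceil$, and fix a realization of $G$ for which $\E\Delta(\xi)^2\le\alpha$. These choices satisfy $q+p+1\le\beta\alpha^{-3}C^m$.

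\textit{Step d).} Define the seminorm and the nonlinear rule by
\[
\|(z,u)\|\triangleq\max_{y\in\mathcal Y}\frac{|c_1z'y/q+u'G\Psi(y)|}{\omega(y)},\qquad u^*(z)\triangleq G\Phi(z).
\]
By~\eqref{eq:F}, $\|(\xi,u^*(\xi))\|\le2+2\omega(\xi)\mathbf 1\{\xi\text{ atypical}\}+\Delta(\xi)$. By~\eqref{eq:chain} and~\eqref{eq:omega}, the risk radius is at most $2+2+1=5$.

Finally, let $u=l+\sum_i\phi_i(\xi_i)$. Each coordinate of $\Psi(\psi)$ is a multiple of a product of at least two independent centered factors, so it is orthogonal to every entry of $u$. Choosing $y=\psi$ in the seminorm gives
\[
\sqrt{2/\pi}\,|c_1|\le\big|\E\{c_1\xi'\psi/q+u'G\Psi(\psi)\}\big|\le\E\{\omega(\psi)\|(\xi,u)\|\}\le\sqrt2\,\LT{(\xi,u)}.
\]
Together with~\eqref{eq:c1} and $a^{-1/2}\ge\sqrt{\beta/2}$, this completes the proof.\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{source} A.~Tsiamis, D.~S.~Kalogerias, L.~F.~O.~Chamon, A.~Ribeiro and G.~J.~Pappas, ``Risk-constrained linear-quadratic regulators,'' in \emph{IEEE Conf. Decision and Control}, 2020. arXiv:2004.04685.
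\bibitem{tsiamis2} A.~Tsiamis, D.~S.~Kalogerias, A.~Ribeiro and G.~J.~Pappas, ``Linear quadratic control with risk constraints,'' arXiv:2112.07564, 2021.
\bibitem{wei} C.~Wei, K.~F.~Li, D.~Kalogerias and M.~P.~Chapman, ``Risk-aware LQR with temporally coupled states,'' arXiv:2603.23737, 2026.
\bibitem{chapman} M.~P.~Chapman and L.~Lessard, ``Toward a scalable upper bound for a CVaR-LQ problem,'' arXiv:2103.02136, 2021.
\bibitem{sopasakis} P.~Sopasakis and E.~E.~Vlahakis, ``Value function approximations for risk-averse linear-quadratic optimal control,'' arXiv:2611.36720, 2026.
\bibitem{hu} Y.~Hu, S.~Talebi and N.~Li, ``Risk-sensitive affine control synthesis for stationary LTI systems,'' arXiv:2410.17581, 2024.
\bibitem{skaf} J.~Skaf and S.~Boyd, ``Design of affine controllers via convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~55, 2010.
\bibitem{chatterjee} D.~Chatterjee, P.~Hokayem and J.~Lygeros, ``Stochastic receding horizon control with bounded control inputs: A vector space approach,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
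\bibitem{kuhn} D.~Kuhn, W.~Wiesemann and A.~Georghiou, ``Primal and dual linear decision rules in stochastic and robust optimization,'' \emph{Math. Program.}, vol.~130, 2011.
\bibitem{bertsimas} D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Math. Program.}, vol.~134, 2012.
\bibitem{pisier} G.~Pisier, ``Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~13, 1980.
\bibitem{bourgain} J.~Bourgain, ``On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant,'' \emph{Math. Nachr.}, vol.~119, 1984.
\bibitem{milman} V.~D.~Milman and G.~Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}, Springer, 1986.
\bibitem{hajek} J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
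\bibitem{paturi} R.~Paturi, ``On the degree of polynomials that approximate symmetric Boolean functions,'' in \emph{ACM Symp. Theory of Computing}, 1992.
\bibitem{jl} W.~B.~Johnson and J.~Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.
\bibitem{zhu} G.~Zhu, M.~A.~Rotea and R.~Skelton, ``A convergent algorithm for the output covariance constraint control problem,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{shapiro} A.~Shapiro, D.~Dentcheva and A.~Ruszczy\'nski, \emph{Lectures on Stochastic Programming}, 2nd ed., SIAM, 2014.
\bibitem{borwein} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{massart} P.~Massart, ``About the constants in Talagrand's concentration inequalities for empirical processes,'' \emph{Ann. Probab.}, vol.~28, 2000.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
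\bibitem{luenberger} D.~G.~Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.
\end{thebibliography}

\end{document}
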